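# Multiple functional sufficient dimension reduction: Collinearity and the number of eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several functional predictors each act through one index, a single eigenfunction of sliced inverse regression (SIR) can determine all the index functions. We ask what the other eigenfunctions are good for, and find that they remove collinearity. Assume the linearity condition, the usual moment and polynomial decay conditions, and that no index is close to a linear functional of the other predictors. If SIR has full rank, each index function can then be estimated at the minimax rate for a single predictor, even when the joint covariance operator is singular. We find the sharp dependence on the signal strength. In an example where this rate is polynomial, functional linear regression is limited to a logarithmic rate, and so is recovery from any one eigenfunction of Tikhonov regularized SIR. For Gaussian predictors we characterize the links that allow this gain. For Gaussian predictors correlated only within each frequency, and regular links in general position, the number of eigenfunctions needed is the covering number of a matroid.

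**Keywords:** Collinearity; Convergence rates; Functional data; Hadamard product; Sliced inverse regression

## 1. Introduction

Let $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, be a random sample of a real response $Y$ and a centered predictor $X=(X_1,\dots,X_p)$, where $X_j\in H=L_2[0,1]$ and $p\ge2$ is fixed. We study the model
$$Y=g(U_1,\dots,U_p,\epsilon),\qquad U_j=\langle\beta_j,X_j\rangle, \tag{1}$$
with an unknown link $g$ and noise $\epsilon$ independent of $X$. The aim is to estimate the directions of the index functions $\beta_j$.

For one functional predictor, Ferré and Yao (2003) extended SIR (Li, 1991) and proved consistency. Lian (2015) showed that regularized SIR and sliced average variance estimation (SAVE) attain the minimax rate of functional linear regression (Hall and Horowitz, 2007). Chen et al. (2023) proved matching upper and lower bounds for SIR with a general response. Balasubramanian et al. (2022) obtained linear-model rates for Gaussian single-index models. In all this work the linear model is the benchmark to be matched.

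Lian (2015) also pointed out that, with several predictors, one eigenfunction recovers several index functions. In (1), an eigenfunction has the form $(x_1\beta_1,\dots,x_p\beta_p)$, and it determines every direction if no $x_j$ vanishes. This suggests that the remaining eigenfunctions are redundant. We ask how many are needed to estimate the index functions *at the best rate*.

The question matters when the predictors share their fine structure, as curves recorded at nearby sites may. Their joint covariance is then much worse conditioned than the marginal ones, and linear regression suffers. We show that dimension reduction need not suffer, so that it can be strictly faster than linear regression.

Under moment and decay conditions, and a separation condition on the $p$ scalar indices, we obtain three results. First, under the linearity condition, one small eigenproblem estimates $\beta_1$ at the single-predictor rate with effective sample size $n\tau^2$, and this is optimal. Here $\tau^2$ is a Schur complement in a $p\times p$ matrix, and it is positive whenever SIR has full rank. Second, for Gaussian predictors every link obeys a dichotomy: either collinearity never affects the rate for $\beta_1$, or it can destroy identifiability. Third, for a Gaussian family with a given pattern of collinearity, we find the exact number of eigenfunctions that a generic regular link must supply. It can be anything from $1$ to $p$.

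For vector predictors, block structure was used by Naik and Tsai (2005), Li et al. (2010) and Guo et al. (2015). Reduced-rank regression with several sets of regressors was studied by Velu (1991), and by Li et al. (2019) under a restricted eigenvalue condition on the joint design. Wu et al. (2026) give minimax prediction rates for many functional predictors that act through one linear combination. To our knowledge, it has not been shown before that the link can remove the ill-posedness caused by dependence between functional predictors.

Section 2 gives the estimator and its rate, Section 3 the lower bounds and the dichotomy, and Section 4 the count of eigenfunctions. Section 5 is a short discussion. All proofs are in the Appendix.

## 2. Multiple functional SIR and SAVE

### 2.1. Background

Let $\Gamma$ be the covariance operator of $X$, and $\Gamma_j$ that of $X_j$, with ordered eigenvalues $\lambda_{jk}$ and eigenfunctions $\phi_{jk}$. The loss $d(b,\beta)$ is the sine of the angle between $b$ and $\beta$, with $d(0,\beta)=1$. Fix $\alpha>1$, $s>1/2$ and $M$, and put
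$$\mathcal R(x)=x^{-(2s-1)/(\alpha+2s)}.$$
The minimax rate for a single predictor is $\mathcal R(n)$. We take $\beta_1$ as the target and assume the following.

**(A1)** $E\|X\|^4\le M$, and $\|\beta_j\|\le M$ for all $j$.

**(A2)** For all $k$,
$$M^{-1}k^{-\alpha}\le\lambda_{1k}\le Mk^{-\alpha},\qquad E\langle X_1,\phi_{1k}\rangle^4\le M\lambda_{1k}^2,\qquad |\langle\beta_1,\phi_{1k}\rangle|\le Mk^{-s}.$$

**(A3)** $E\big(U_j-\sum_{l\ne j}\langle b_l,X_l\rangle\big)^2\ge M^{-2}$ for all $j$ and all $b_l\in H$.

No spacing of eigenvalues and no smoothness of $\beta_2,\dots,\beta_p$ is assumed. Condition (A3) restricts only the $p$ indices. For example, it allows all the predictors to coincide outside a one-dimensional subspace. It implies that $\Sigma=\mathrm{Var}(U)$ has a bounded inverse.

Throughout, $c$ and $C$ denote positive constants. The symbols $O_p$ and $o_p$ are uniform over the distributions satisfying the stated conditions.

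Following Chen and Li (1998), we view inverse regression as linear regression of a transformed response. Let $LU$ be the best linear predictor of $X$ from $U$, so that $L=E(XU^T)\Sigma^{-1}$, and put $X^\perp=X-LU$. A *feature* is a function $Z$ of $(X,Y)$ with values in a separable real Hilbert space $F$, together with computable versions $\hat Z^{(i)}$ of the $Z^{(i)}$, such that

**(A4)** $E(Z\otimes X^\perp)=0$, $\;E\|Z\|^4\le M_1$ and $E\|\hat Z^{(i)}-Z^{(i)}\|^2\le M_1/n$.

We use three features. Let $I_h$ be finitely many fixed slices of the real line.

- *SIR:* $Z=(1\{Y\in I_h\})_h$.
- *SAVE type:* $Z=\big((1\{Y\in I_h\}-P(Y\in I_h))X\big)_h$.
- *Fourier*, adapted from Zhu and Zeng (2006). Let $\mu$ be the law of independent standard normal variables $\zeta=(\zeta_0,\zeta_1,\dots)$. Put $\zeta(x)=\sum_{l\ge1}\zeta_l\langle x,\psi_l\rangle$ for an orthonormal basis $(\psi_l)$ of $H^p$. Take $F$ to be complex $L_2(\mu)$, regarded as a real space, and
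$$Z(\zeta)=e^{\mathrm i(\zeta_0Y+\zeta(X))}-\mathrm i\chi(\zeta)\zeta(X),\qquad \chi(\zeta)=Ee^{\mathrm i(\zeta_0Y+\zeta(X))}.$$

In $\hat Z$, the slice probabilities and $\chi$ are replaced by sample means.

Define the loadings $a_j=E[(\Sigma^{-1}U)_jZ]\in F$ and their Gram matrix $\Lambda=(\langle a_j,a_l\rangle)$. By (A4),
$$E\Big[\Big(Z-\sum_ja_jU_j\Big)\otimes X\Big]=0. \tag{2}$$
Hence $E[\langle\gamma,Z\rangle X]=\Gamma(\langle a_1,\gamma\rangle\beta_1,\dots,\langle a_p,\gamma\rangle\beta_p)$ for $\gamma\in F$. Up to the kernel of $\Gamma$, inverse regression based on $Z$ therefore recovers the vectors $(x_1\beta_1,\dots,x_p\beta_p)$ with $x\in\mathrm{range}\,\Lambda$. The number of its eigenfunctions with nonzero eigenvalue is $\mathrm{rank}\,\Lambda$.

Let $N$ be the subspace of those $t\in\mathbb R^p$ such that, for each real $x$, the variables $g(u+xt,\epsilon)$ and $g(u,\epsilon)$ have the same law for almost every $u$. Put $T=N^\perp$, the space of directions in which the link varies, and let $P_T$ be the projection onto $T$.

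**Proposition 1.** *Assume (A1) and (A3). Then (A4) holds*

*(a) for the SIR feature, if $E(X|U)$ is linear in $U$ (the linearity condition);*

*(b) for the SAVE type feature, if in addition $\mathrm{Var}(X|U)$ is constant;*

*(c) for the Fourier feature, if $X$ is Gaussian. In this case $\mathrm{range}\,\Lambda=T$ and $\Lambda\succeq cP_T$, where $c$ depends only on $M$, $p$ and the link, including the law of $\epsilon$.*

### 2.2. Estimation and convergence rates

Let
$$\tau^2=\min\{t^T\Lambda t:t_1=1\},$$
the squared distance from $a_1$ to the span of $a_2,\dots,a_p$. Under the usual coverage condition, $\Lambda$ is invertible and $\tau^2=1/(\Lambda^{-1})_{11}$.

If $\tau>0$, there is a $\gamma^*\in F$ of norm $1/\tau$ with $\langle a_1,\gamma^*\rangle=1$ and $\langle a_j,\gamma^*\rangle=0$ for $j\ge2$. By (2), $\langle\gamma^*,Z\rangle-U_1$ is uncorrelated with all of $X$. Thus $\langle\gamma^*,Z\rangle$ follows a linear model in $X_1$ alone. The other predictors are needed only as instruments to locate $\gamma^*$, in the spirit of Anderson and Rubin (1949), and their covariance need not be inverted.

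Write $E_n$ for the sample mean. Let $\hat\Gamma_j=E_n(X_j\otimes X_j)$ have eigenvalues $\hat\lambda_{jk}$, and let $\hat H_j$ be the span of its first $m$ eigenfunctions. Put
$$\check X=\big((\hat\Gamma_1+\hat\lambda_{1m})^{-1/2}X_1,\,X_2,\dots,X_p\big).$$
Let $(\hat\beta_1,\hat\gamma)$ minimize
$$Q(b,\gamma)=\big\|E_n\big[(\langle\gamma,\hat Z\rangle-\langle b,X_1\rangle)\check X\big]\big\|^2+\frac mn\|\gamma\|^2 \tag{3}$$
over $\gamma\in F$ and $b\in\hat H_1$ with $\langle b,\hat\Gamma_1b\rangle=1$.

With $K\gamma=E_n[\langle\gamma,\hat Z\rangle\check X]$ and $Gb=E_n[\langle b,X_1\rangle\check X]$, minimizing over $\gamma$ leaves a multiple of $\langle Gb,(KK^*+m/n)^{-1}Gb\rangle$. So $\hat\beta_1$ is found from an $m\times m$ eigenproblem, and the rank of $\Lambda$ need not be known.

**Theorem 1.** *Assume (A1)–(A4) and $\tau\ge\tau_n>0$. If $m\to\infty$ and $m^{\alpha+1}/(n\tau_n^2)\to0$, then*
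$$d^2(\hat\beta_1,\beta_1)=O_p\Big(\frac{m^{\alpha+1}}{n\tau_n^2}+m^{1-2s}\Big).$$
*In particular, if $n\tau_n^2\to\infty$ and $m\asymp(n\tau_n^2)^{1/(\alpha+2s)}$, the rate is $\mathcal R(n\tau_n^2)$.*

The cross-covariances enter the conditions only through (A3) and $\tau$. If $\Lambda\succeq cI$, the theorem can be applied to each predictor that satisfies (A2), with its own exponents $\alpha$ and $s$.

## 3. Lower bounds and the role of the link

We use the Gaussian designs
$$X_j=\sum_{k\ge1}k^{-\alpha/2}\xi_{jk}\phi_k. \tag{4}$$
Here $(\phi_k)$ is an orthonormal basis, the vectors $\xi_k=(\xi_{1k},\dots,\xi_{pk})^T\sim N(0,\Omega_k)$ are independent, the $\Omega_k$ are correlation matrices, and $\Omega_1=I$. A special case is
$$\Omega_k=(1-\eta_k)\mathbf 1\mathbf 1^T+\eta_kI,\qquad k\ge2, \tag{5}$$
with $\eta_k\in[0,1]$ nonincreasing. Then $\Gamma$ is injective if all $\eta_k>0$.

Let $\mathcal B$ be the set of $(\beta_1,\dots,\beta_p)$ with $\langle\beta_j,\phi_1\rangle\ge1/2$ and $|\langle\beta_j,\phi_k\rangle|\le k^{-s}$ for all $j,k$. On $\mathcal B$, conditions (A1)–(A3) hold, with (A2) for every predictor, once $M\ge M_0(\alpha,s,p)$. For (A3), note that $\xi_{j1}$ is independent of all other scores. We assume $M\ge M_0$ from now on.

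Call the link *regular* if $g(u,\epsilon)$ has a density $f_u$ with respect to a fixed $\sigma$-finite measure, $u\mapsto\sqrt{f_u}$ is continuously differentiable into $L_2$, and the information matrix
$$J_{jl}=4E\langle\partial_j\sqrt{f_U},\partial_l\sqrt{f_U}\rangle,\qquad U\sim N(0,I),$$
is finite. Write $\circ$ for the entrywise (Hadamard) product.

**Theorem 2.** *Fix a design (4), a regular link, a unit vector $t\in\mathbb R^p$ and $m\ge1$. Put*
$$\mathcal I_m(t)=\max_{m<k\le2m}t^T(J\circ\Omega_k)t.$$
*For every $j$ and every estimator $\tilde\beta_j$, which may use knowledge of the link and of $\Gamma$,*
$$\sup_{\mathcal B}P\Big(d^2(\tilde\beta_j,\beta_j)\ge c\,t_j^2\min\Big\{m^{1-2s},\frac{m^{\alpha+1}}{n\,\mathcal I_m(t)}\Big\}\Big)\ge\frac18,$$
*where $c$ depends only on $\alpha,s,p$.*

The product $J\circ\Omega_k$ explains the phenomenon. In the linear model $J$ is a multiple of $\mathbf 1\mathbf 1^T$, so the product is as singular as $\Omega_k$. If instead $J\succeq cI$, the Schur product theorem gives $J\circ\Omega_k\succeq cI$ for every correlation matrix.

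**Corollary 1.** *Let $n\tau_n^2\to\infty$, with $\tau_n$ below a sufficiently small constant. Consider the models with $Y\in\{0,1,2\}$ that satisfy (A1)–(A3) and the linearity condition, and have $\tau\ge\tau_n$ for the SIR feature with one slice per value. The minimax rate in probability for $d^2(\cdot,\beta_1)$ over these models is $\mathcal R(n\tau_n^2)$. The lower bound persists if $\Gamma$ is required to be injective.*

Next we compare with the use of one eigenfunction. An eigenfunction with nonzero eigenvalue, obtained by applying a Tikhonov or truncated inverse of the joint sample covariance to a SIR or SAVE operator, lies in $\mathcal V_n=\mathrm{span}(X^{(1)},\dots,X^{(n)})$. This is so for all values of the tuning parameters.

**Proposition 2.** *Let $p=2$, and take the design (5) with $\eta_k=e^{-k}$.*

*(a) For $Y=U_1+U_2+\epsilon$ with $\epsilon\sim N(0,1)$, every estimator satisfies*
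$$\sup_{\mathcal B}P\{d^2(\tilde\beta_1,\beta_1)\ge c(\log n)^{1-2s}\}\ge1/8\qquad(n\ge2).$$

*(b) Let $\beta_1=\phi_1+\sum_{k\ \mathrm{even}}k^{-s}\phi_k$ and $\beta_2=\sum_{k\ \mathrm{odd}}k^{-s}\phi_k$. With probability tending to one,*
$$\inf_{(b_1,b_2)\in\mathcal V_n}\{d^2(b_1,\beta_1)+d^2(b_2,\beta_2)\}\ge c(\log n)^{1-2s}.$$

In the setting of (b), Theorem 1 gives the polynomial rate $\mathcal R(n)$ for both index functions whenever SIR has rank two. The link (9) below with $\kappa=1$ is an example.

For Gaussian predictors we can say exactly which links protect $\beta_1$. Let $e_1=(1,0,\dots,0)^T$.

**Theorem 3.** *Fix any link, and let $\mathcal G$ be the class of models (1) with this link and Gaussian $X$ that satisfy (A1)–(A3).*

*(a) If $e_1\in T$, the estimator (3) with the Fourier feature and $m\asymp n^{1/(\alpha+2s)}$ has $d^2(\hat\beta_1,\beta_1)=O_p(\mathcal R(n))$ uniformly over $\mathcal G$.*

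*(b) If $e_1\notin T$, two members of $\mathcal G$ with different directions of $\beta_1$ give the same law of $(X,Y)$. If the link is also regular, then for any $r_n\downarrow0$ there is a design (5) with injective $\Gamma$ under which, for all large $n$, every estimator has $\sup_{\mathcal B}P\{d^2(\tilde\beta_1,\beta_1)\ge r_n\}\ge1/8$.*

For $p=2$, case (b) occurs exactly when the law of the response depends only on $U_2-xU_1$ for some real $x$. Links such as $U_1U_2+\epsilon$ and $U_1+e^{U_2}\epsilon$, with standard normal $\epsilon$, fall under (a).

## 4. The number of eigenfunctions

By Theorem 3, protecting all the index functions against all collinearity takes $p$ eigenfunctions. A given pattern of collinearity may take fewer. Suppose that
$$E\Big\|\sum_ja_j\langle b_j,X_j\rangle\Big\|^2\ge c_0\sum_j\langle b_j,\Gamma_jb_j\rangle\qquad\text{for all }b_1,\dots,b_p\in H, \tag{6}$$
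for some $c_0>0$. The left side is the quadratic form of the blockwise product of $\Lambda$ and $\Gamma$. Condition (6) can hold when both factors are singular.

Let $(\hat v_j,\hat b_j)_{j\le p}$ be a global minimizer of the reduced-rank criterion
$$E_n\Big\|\hat Z-\sum_jv_j\langle b_j,X_j\rangle\Big\|^2$$
over $v_j\in F$ with $\|v_j\|\le1$ and $b_j\in\hat H_j$ with $\langle b_j,\hat\Gamma_jb_j\rangle\le\log n$. The $v_j$ may be taken in the span of the $\hat Z^{(i)}$, so the minimum is attained.

**Theorem 4.** *Assume (A1)–(A4) and (6), with (A2) holding for every predictor. If $m\asymp n^{1/(\alpha+2s)}$, then $\max_jd^2(\hat b_j,\beta_j)=O_p(\mathcal R(n))$.*

By Proposition 1(c), the number of eigenfunctions that a link supplies is $\dim T$. For $A\subseteq\{1,\dots,p\}$, let $\Omega[A]$ denote the corresponding principal submatrix of $\Omega$.

**Theorem 5.** *Take a design (4) with every $\Omega_k$ nonsingular and $\Omega_k\to\Omega$, and a regular link.*

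*(a) All the index functions can be estimated with $d^2=O_p(\mathcal R(n))$, uniformly over $\mathcal B$, if and only if $P_T\circ\Omega$ is nonsingular. In that case this requires no knowledge of the link or of $\Gamma$.*

*(b) Let*
$$r^*=\max_{A\ne\emptyset}\Big\lceil\frac{|A|}{\mathrm{rank}\,\Omega[A]}\Big\rceil.$$
*The condition in (a) fails for every $T$ of dimension less than $r^*$. For each $r$ with $r^*\le r\le p$, it holds for almost every subspace $T$ of dimension $r$.*

The number $r^*$ is the least number of linearly independent sets needed to cover the columns of $\Omega$. One eigenfunction suffices only if $\Omega$ is nonsingular. If the predictors obey a single linear relation at high frequencies, then $r^*=2$, however large $p$ is. If they are driven at high frequencies by $q$ factors with loadings in general position, then $r^*=\lceil p/q\rceil$.

## 5. Discussion

One eigenfunction can identify all the index functions, but the others can decide how fast they are estimated. In the Gaussian setting, it is the links that merge indices, the linear model among them, that are vulnerable to collinearity.

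We have assumed fully observed curves and fixed $p$. The best choice of $m$ depends on $\alpha$, $s$ and $\tau$, and we have not studied a data-driven choice or finite-sample performance. Theorem 4 concerns the global minimizer of a nonconvex criterion, and we do not know whether a spectral method works under (6) alone.

## Appendix. Proofs

When its argument involves estimated quantities, $E$ refers to a new observation with those quantities held fixed. "With high probability" means with probability tending to one. By (A1), (A3) and (A4), $\|L\|\le C$ and $\|a_j\|\le C$. In particular $\tau\le C$.

### A.1. Proof of Proposition 1

The fourth moment bounds follow from (A1). The bounds on $\hat Z-Z$ follow from Cauchy–Schwarz, because a centered sample mean of bounded variables has fourth moment $O(n^{-2})$.

Under the linearity condition, $E(X^\perp|U,\epsilon)=0$, which gives (a). In (b), $E(X\otimes X^\perp|U,\epsilon)=\mathrm{Var}(X|U)$ is constant, and it is multiplied by a centered function of $Y$.

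For (c), $X^\perp$ is independent of $(U,Y)$. By Fubini's theorem, for almost every $\zeta$ the series $\zeta(X)$ converges almost surely, so it is jointly Gaussian with $X$. Write $\zeta(X)=w^TU+\zeta(X^\perp)$, where $w_j=\zeta(Le_j)$, and put $q(\zeta)=E\zeta(X^\perp)^2$. Independence and Gaussian integration by parts give
$$E\big[X^\perp e^{\mathrm i(\zeta_0Y+\zeta(X))}\big]=\mathrm i\chi(\zeta)E[X^\perp\zeta(X^\perp)]=\mathrm i\chi(\zeta)E[X^\perp\zeta(X)].$$
This proves (A4). Independence also gives $\sum_jt_ja_j(\zeta)=e^{-q/2}\Phi_t(\zeta_0,w)$, where
$$\Phi_t(z,w)=\int(t^T\Sigma^{-1}u-\mathrm it^Tw)\,e^{\mathrm iw^Tu}\chi_z(u)\varphi_\Sigma(u)\,du.$$
Here $\chi_z(u)=Ee^{\mathrm izg(u,\epsilon)}$, and $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.

As a function of $w$, $\Phi_t(z,w)$ is the Fourier transform of the distribution $\partial_t(\chi_z\varphi_\Sigma)-\chi_z\partial_t\varphi_\Sigma=\varphi_\Sigma\,\partial_t\chi_z$. So $\Phi_t\equiv0$ if and only if every $\chi_z$ is invariant, almost everywhere, under translations along $t$. Since rational $z$ determine a characteristic function, this is equivalent to $t\in N$. In particular $\Lambda$ vanishes on $N$.

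Under $\mu$, $w\sim N(0,L^*L)$ independently of $\zeta_0$. The map $x\mapsto(\langle\beta_j,x_j\rangle)_j$ is a left inverse of $L$ with norm at most $M$, so $L^*L\succeq M^{-2}I$. Thus $\Sigma$ and $L^*L$ range within compact sets of positive definite matrices.

For unit $t\in T$, the quantity $G_t=E_\mu|\Phi_t(\zeta_0,w)|^2$ is positive, because $\Phi_t$ is continuous and not identically zero. It is continuous in $(t,\Sigma,L^*L)$ by dominated convergence, since $|\Phi_t|\le C(1+|w|)$. Hence $G_t\ge c$. Finally $E_\mu q^2\le3E\|X^\perp\|^4\le C$, so Jensen's inequality and Cauchy–Schwarz give
$$t^T\Lambda t=E_\mu[e^{-q}|\Phi_t|^2]\ge G_t\exp\{-E_\mu[q|\Phi_t|^2]/G_t\}\ge c.\qquad\square$$

### A.2. A lemma for one predictor

Drop the index $j$. Put $\rho=\lambda_m\asymp m^{-\alpha}$, $S=\Gamma+\rho$, $\|b\|_\rho=\|S^{1/2}b\|$ and $\tilde X=S^{-1/2}X$. Let $\beta^\circ$ be the projection of $\beta$ onto $\hat H$, and $\delta=\beta-\beta^\circ$.

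**Lemma 1.** *Assume (A1), (A2), $m\to\infty$ and $m^2/n\to0$. Then:*

*(i) $E\|\tilde X\|^4\le Cm^2$.*

*(ii) With high probability, $S/4\preceq\hat\Gamma+\hat\lambda_m\preceq2S$, and $\|b\|_\rho^2\asymp\langle b,\Gamma b\rangle\asymp\langle b,\hat\Gamma b\rangle$ for all $b\in\hat H$.*

*(iii) $\|\delta\|^2=O_p(m^{1-2s}+m^2/n)$ and $\|\delta\|_\rho^2=O_p(m^{1-\alpha-2s}+m/n)$.*

*Proof.* By (A2) and Cauchy–Schwarz,
$$E\|\tilde X\|^4\le M\Big\{\sum_k\frac{\lambda_k}{\lambda_k+\rho}\Big\}^2\le Cm^2.$$
Hence $\Delta=S^{-1/2}(\hat\Gamma-\Gamma)S^{-1/2}$ has Hilbert–Schmidt norm $\|\Delta\|_{HS}=O_p(m/\sqrt n)$. We work on the event $\|\Delta\|\le1/4$, where
$$\tfrac34S\preceq\hat\Gamma+\rho\preceq\tfrac54S.$$

The min-max principle gives $\rho/2\le\hat\lambda_m\le3\rho/2$, which proves the first claim of (ii). For $b\in\hat H$ we have $\langle b,\hat\Gamma b\rangle\ge\rho\|b\|^2/2$. It follows that
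$$\tfrac14\|b\|_\rho^2\le\langle b,\hat\Gamma b\rangle\le\tfrac54\|b\|_\rho^2,\qquad \rho\|b\|^2\le\tfrac56\|b\|_\rho^2.$$
The last inequality gives $\langle b,\Gamma b\rangle\ge\|b\|_\rho^2/6$, which completes (ii).

Let $\Pi$ project onto $\hat H^\perp$. On this space $\hat\Gamma\preceq3\rho/2$, so $\|S^{1/2}\Pi\|\le2\sqrt\rho$. We have
$$(\lambda_k-\hat\Gamma)\Pi\phi_k=-(\lambda_k+\rho)^{1/2}\,\Pi S^{1/2}\Delta\phi_k.$$
For $\lambda_k\ge3\rho$ this yields
$$\|\Pi\phi_k\|\le4\lambda_k^{-1}\{\rho(\lambda_k+\rho)\}^{1/2}\|\Delta\phi_k\|\le3\|\Delta\phi_k\|.$$
All other $k$ satisfy $k\ge cm$. By Cauchy–Schwarz, $\|\delta\|=\|\Pi\beta\|\le3\|\beta\|\|\Delta\|_{HS}+Cm^{1/2-s}$. Together with $\|\delta\|_\rho^2\le4\rho\|\delta\|^2$ and $\alpha>1$, this proves (iii). $\square$

### A.3. Proof of Theorem 1

Since $\tau_n\le C$, Lemma 1 applies to $X_1$. Put $\sigma_n^2=m/(n\tau_n^2)+m^{1-\alpha-2s}$. Then $\sigma_n\to0$ and $\|\delta\|_\rho=O_p(\sigma_n)$. As $EU_1^2\ge M^{-2}$, we have $\|\beta^\circ\|_\rho\asymp1$ with high probability.

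Let $W=(\tilde X_1,X_2,\dots,X_p)$. Its covariance operator has bounded norm, and $E\|W\|^4\le Cm^2$. By Lemma 1(ii),
$$Q(b,\gamma)\asymp\|y\|^2+\frac mn\|\gamma\|^2,\qquad y=E_n[(\langle\gamma,\hat Z\rangle-\langle b,X_1\rangle)W].$$
For $b\in\hat H_1$ and $\gamma\in F$, define
$$\theta_j=\langle a_j,\gamma\rangle,\qquad h=\theta_1\beta^\circ-b\in\hat H_1,\qquad V=\langle h,X_1\rangle+\sum_{j\ge2}\theta_jU_j.$$

*Step 1: the population moments control $h$.* Let $D=\|h\|_\rho+\sum_{j\ge2}|\theta_j|$. By (A3), $\theta_j^2\le M^2EV^2$ for $j\ge2$. It follows that $\langle h,\Gamma_1h\rangle\le CEV^2$, and Lemma 1(ii) gives $cD^2\le EV^2$. On the other hand,
$$EV^2=\big\langle E(VW),(S^{1/2}h,\theta_2\beta_2,\dots,\theta_p\beta_p)\big\rangle\le CD\|E(VW)\|.$$
Therefore
$$\|h\|_\rho\le C\|E(VW)\|. \tag{7}$$

*Step 2: sampling error.* By (2) and $b=\theta_1\beta_1-\theta_1\delta-h$,
$$\begin{aligned}y-E(VW)={}&E_n[\langle\gamma,\hat Z-Z\rangle W]+(E_n-E)[\langle\gamma,Z-a_1U_1\rangle W]\\&+\theta_1E[\langle\delta,X_1\rangle W]+(E_n-E)[\langle\theta_1\delta+h,X_1\rangle W].\end{aligned}$$
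The first term has norm at most $\|\gamma\|(E_n\|\hat Z-Z\|^2\,E_n\|W\|^2)^{1/2}$. The third has norm at most $C|\theta_1|\|\delta\|_\rho$. For the other two, second moments give
$$\|(E_n-E)[(Z-a_1U_1)\otimes W]\|_{HS}=O_p(\sqrt{m/n}),$$
$$\|(E_n-E)[\tilde X_1\otimes W]\|_{HS}=O_p(m/\sqrt n).$$
Thus, with random factors that do not depend on $(b,\gamma)$,
$$\|y-E(VW)\|\le O_p(\sqrt{m/n})\|\gamma\|+O_p(\sigma_n)|\theta_1|+o_p(1)\|h\|_\rho. \tag{8}$$

*Step 3: the minimizer.* Put $x=\langle\beta^\circ,\hat\Gamma_1\beta^\circ\rangle^{-1/2}=O_p(1)$. The pair $(x\beta^\circ,x\gamma^*)$ is feasible and has $\theta_1=x$, $h=0$ and $V=0$. By (8) and $\|\gamma^*\|\le1/\tau_n$, its value of $Q$ is $O_p(\sigma_n^2)$.

At the minimizer, therefore, $\|y\|+\sqrt{m/n}\,\|\hat\gamma\|=O_p(\sigma_n)$. Then (7) and (8) give
$$\|h\|_\rho\le O_p(\sigma_n)(1+|\theta_1|).$$
Now $\theta_1\beta^\circ=\hat\beta_1+h$, and both $\|\beta^\circ\|_\rho$ and $\|\hat\beta_1\|_\rho$ are of order one. So $|\theta_1|\asymp1$ with high probability, and
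$$\|\hat\beta_1/\theta_1-\beta_1\|\le\|\delta\|+\rho^{-1/2}\|h\|_\rho/|\theta_1|=O_p(m^{\alpha/2}\sigma_n).$$
The left side is at least $\|\beta_1\|\,d(\hat\beta_1,\beta_1)$, and $\|\beta_1\|^2\ge EU_1^2/\lambda_{11}\ge M^{-3}$. $\square$

### A.4. Proof of Theorem 2

Put
$$\nu^2=\min\big\{(2m)^{-\alpha-2s},\ (\pi^22^{p/2}n\,\mathcal I_m(t))^{-1}\big\}.$$
For signs $\omega=(\omega_{m+1},\dots,\omega_{2m})$, let
$$\beta_l^\omega=2^{-1/2}\phi_1+\nu t_l\sum_{k=m+1}^{2m}\omega_kk^{\alpha/2}\phi_k,\qquad l=1,\dots,p.$$
These parameters lie in $\mathcal B$, and the second summand has squared norm at most $1/2$. With $D_t=\mathrm{diag}(t)$, the indices are
$$U^\omega=2^{-1/2}\xi_1+\nu D_t\sum_k\omega_k\xi_k.$$
Their covariance $\Sigma$ does not depend on $\omega$, and $I/2\preceq\Sigma\preceq I$. Hence $\varphi_\Sigma\le2^{p/2}\varphi_I$, and the information matrix $J_\Sigma$ computed under $N(0,\Sigma)$ satisfies $J_\Sigma\preceq2^{p/2}J$.

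Suppose $\omega$ and $\omega'$ differ only at $k$. We join them by the rotation of Maurey and Pisier (see Pisier, 1986). Let $\xi'$ be an independent copy of $\xi_k$, and obtain $U(x)$ from $U^\omega$ by replacing $\xi_k$ with $\xi_k\cos x+\xi'\sin x$. Then $U(0)=U^\omega$ and $U(\pi)=U^{\omega'}$. For each $x$, $U(x)\sim N(0,\Sigma)$ is independent of its derivative, which has covariance $\nu^2D_t\Omega_kD_t$. So the squared Hellinger distance for one observation is
$$E\big\|\sqrt{f_{U(0)}}-\sqrt{f_{U(\pi)}}\big\|^2\le\pi\int_0^\pi E\Big\|\frac{d}{dx}\sqrt{f_{U(x)}}\Big\|^2dx=\frac{\pi^2\nu^2}4\,t^T(J_\Sigma\circ\Omega_k)t\le\frac1{4n}.$$
The total variation distance between the laws of the two samples is therefore at most $1/2$.

Let $\ell$ be the Hamming distance. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), this bound for all neighboring pairs implies that every estimator $\hat\omega$ has $E_\omega\ell(\hat\omega,\omega)\ge m/4$ for some $\omega$. As $\ell\le m$, we get $P_\omega\{\ell(\hat\omega,\omega)\ge m/8\}\ge1/8$.

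The vectors $\beta_j^\omega$ have equal norms, at most one, and nonnegative inner products. So for all $\omega,\omega'$,
$$d^2(\beta_j^\omega,\beta_j^{\omega'})\ge\tfrac12\|\beta_j^\omega-\beta_j^{\omega'}\|^2\ge2t_j^2\nu^2m^\alpha\ell(\omega,\omega').$$
Let $\hat\omega$ minimize $d(\tilde\beta_j,\beta_j^{\hat\omega})$. Since $d$ is the operator norm distance between projections, it obeys the triangle inequality. Thus $d^2(\tilde\beta_j,\beta_j^\omega)\ge t_j^2\nu^2m^{\alpha+1}/16$ on the event above. $\square$

### A.5. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, take $0<\kappa\le1$ and
$$P(Y=1|U=u)=\frac{2+\sin(u_1+\dots+u_p)}8,\qquad P(Y=2|U=u)=\frac{2+\kappa\sin u_1}8, \tag{9}$$
with $Y=0$ otherwise. Use the design (5) with $\eta_k=\kappa^2$.

By Gaussian integration by parts, the coordinate of $a_j$ for the slice $\{2\}$ is $E\,\partial_jP(Y=2|U)$. This equals $\kappa e^{-\Sigma_{11}/2}/8$ for $j=1$, and zero for $j\ge2$. So $\tau\ge c\kappa$ on $\mathcal B$, and we set $\kappa=\tau_n/c$.

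All three probabilities are at least $1/8$, so the link is regular and $J$ is bounded. For $t=(1,-1,0,\dots,0)^T/\sqrt2$ we have $t^TJt\le C\kappa^2$. Under (5),
$$\mathcal I_m(t)\le t^TJt+\eta_{m+1}\,\mathrm{tr}\,J, \tag{10}$$
which here is at most $C\kappa^2$. Apply Theorem 2 with $m\asymp(n\tau_n^2)^{1/(\alpha+2s)}$. $\square$

### A.6. Proof of Proposition 2

(a) Here $J=\mathbf 1\mathbf 1^T$. For $t=(1,-1)^T/\sqrt2$ and $m=\lceil\log n\rceil$, we have $\mathcal I_m(t)\le1/n$. Apply Theorem 2.

(b) The case $b=0$ is trivial, so write $b=\sum_iw_iX^{(i)}$ with $w\ne0$. The smallest singular value of a $4n\times n$ standard Gaussian matrix is at least $\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Using the first $4n$ scores, we get $\|b_j\|\ge(4n)^{-\alpha/2}|w|$ for both $j$ and all $w$, with high probability.

Let $\Pi$ project onto the $\phi_k$ with $k>k_n=\lceil(\alpha+4)\log n\rceil$. Then
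$$E\sum_i\|\Pi(X_1^{(i)}-X_2^{(i)})\|^2\le2ne^{-k_n}\le2n^{-\alpha-3}.$$
By Markov's inequality and Cauchy–Schwarz, with high probability $\|\Pi(b_1-b_2)\|\le n^{-1}\min_j\|b_j\|$ for all $w$.

Put $d_j=d(b_j,\beta_j)$, and suppose $\|b_1\|\ge\|b_2\|$. Let $\Pi'$ project onto the $\phi_k$ with even $k>k_n$, and let $x=\|\Pi'\beta_1\|/\|\beta_1\|\ge ck_n^{1/2-s}$. Split each $b_j$ into its parts along and orthogonal to $\beta_j$. Since $\Pi'\beta_2=0$, this gives
$$\|\Pi'b_1\|\ge(x-2d_1)\|b_1\|,\qquad\|\Pi'b_2\|\le d_2\|b_1\|.$$
Hence $2d_1+d_2\ge x-1/n$. If $\|b_2\|>\|b_1\|$, exchange the roles and use odd $k$. $\square$

### A.7. Proof of Theorem 3

(a) If $e_1\in T$ and $t_1=1$, then $|P_Tt|\ge1$. Proposition 1(c) gives $\tau^2\ge c$ on $\mathcal G$, and Theorem 1 applies.

(b) There is a unit $t\in N$ with $t_1\ne0$. Take the design (5) with $\eta_k=0$, and the two parameters $\beta^\omega$ of Section A.4 with $m=1$ and $\nu^2=2^{-\alpha-2s}$. Their first components have different directions, and $U^\omega=2^{-1/2}\xi_1\pm\nu\xi_{12}t$. By the definition of $N$ and Fubini's theorem, the law of $Y$ given $X$ is almost surely that of $g(2^{-1/2}\xi_1,\epsilon)$, for both signs.

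If the link is regular, continuity gives $f_{u+xt}=f_u$ for all $u$ and $x$, so $Jt=0$. Choose $m_n\to\infty$ so slowly that $m_n^{1-2s}/r_n\to\infty$. Then choose positive nonincreasing $\eta_k$ with $n\eta_{m_n+1}\le1$ for all $n$. This is possible because $m_n$ takes each value finitely often. By (10), $n\,\mathcal I_{m_n}(t)\le\mathrm{tr}\,J$, and Theorem 2 gives the claim. $\square$

### A.8. Proof of Theorem 4

Apply Lemma 1 to every predictor. Now put $W=(\tilde X_1,\dots,\tilde X_p)$ and $\sigma_n^2=m/n$, so that $\|\delta_j\|_\rho=O_p(\sigma_n)$. Define
$$V=\sum_j\{\hat v_j\langle\hat b_j,X_j\rangle-a_j\langle\beta_j^\circ,X_j\rangle\},\qquad \|V\|_2^2=E\|V\|^2.$$
Substituting $X_j=S_j^{1/2}\tilde X_j$ writes $V$ as a finite-rank operator applied to $W$. Let $D$ be the Hilbert–Schmidt norm of this operator. The constraints and Lemma 1(ii) give $D^2=O_p(\log n)$.

By (6), $\|a_j\|^2\ge c_0$. The choice $v_j=a_j/\|a_j\|$, $b_j=\|a_j\|\beta_j^\circ$ is feasible with high probability. Its residual is
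$$e=(\hat Z-Z)+\Big(Z-\sum_ja_jU_j\Big)+\sum_ja_j\langle\delta_j,X_j\rangle.$$
By (2) and the estimates in Step 2 of Section A.3, $\|E_n(e\otimes W)\|_{HS}=O_p(\sigma_n)$. Minimality gives $E_n\|V\|^2\le2E_n\langle e,V\rangle\le O_p(\sigma_n)D$. Since $\|(E_n-E)(W\otimes W)\|=O_p(m/\sqrt n)$, we obtain
$$\|V\|_2^2\le O_p(\sigma_n)D+O_p(m/\sqrt n)D^2. \tag{11}$$
As $\alpha+2s>2$, it follows that $\|V\|_2=o_p(1)$.

Write $a_j=a_j'+a_j''$, where $a_j'$ is the projection of $a_j$ onto the span of $\hat v_j$. The variable $\langle a_j'',V\rangle$ equals $-\|a_j''\|^2\langle\beta_j^\circ,X_j\rangle$ plus a linear functional of the other predictors. So (A3) gives
$$(M^{-1}-\|\delta_j\|_\rho)\|a_j''\|\le\|V\|_2.$$
With high probability, therefore, $\|a_j''\|\le C\|V\|_2$ and $a_j'\ne0$. Then $\hat v_j=x_ja_j'$ for some $x_j\ne0$.

Put $h_j=x_j\hat b_j-\beta_j^\circ\in\hat H_j$. Term by term,
$$V=\sum_j\{a_j\langle h_j,X_j\rangle-a_j''\langle h_j+\beta_j^\circ,X_j\rangle\}. \tag{12}$$
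By (6) and Lemma 1(ii),
$$\sum_j\|h_j\|_\rho\le C\|V\|_2\Big(1+\sum_j\|h_j\|_\rho\Big).$$
Since $\|V\|_2=o_p(1)$, we get $\sum_j\|h_j\|_\rho\le C\|V\|_2$, and then $D\le C\|V\|_2$ by (12). Now (11) gives $\|V\|_2=O_p(\sigma_n)$. Finally,
$$\|x_j\hat b_j-\beta_j\|^2\le2\|\delta_j\|^2+Cm^\alpha\|h_j\|_\rho^2=O_p(\mathcal R(n)).\qquad\square$$

### A.9. Proof of Theorem 5

(a) Suppose $P_T\circ\Omega$ is nonsingular. Then $P_T$ has a positive diagonal, so $P_T\circ\Omega_k\succeq\lambda_{\min}(\Omega_k)\,P_T\circ I$ is positive definite for each $k$. By convergence, $P_T\circ\Omega_k\succeq cI$ for all $k$.

For the Fourier feature, Proposition 1(c) and the Schur product theorem now give $\Lambda\circ\Omega_k\succeq cI$, uniformly on $\mathcal B$. With $y_k=(\langle b_j,\phi_k\rangle)_j$, the left side of (6) equals $\sum_kk^{-\alpha}y_k^T(\Lambda\circ\Omega_k)y_k$. So (6) holds, and Theorem 4 applies.

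Conversely, let $t$ be a unit null vector of $P_T\circ\Omega$, and pick $j$ with $t_j\ne0$. As in Section A.7, $J$ vanishes on $N$. Hence $J\preceq\|J\|P_T$ and $\mathcal I_m(t)\to0$. For fixed $x>0$, take $m=\lceil xn^{1/(\alpha+2s)}\rceil$ in Theorem 2. For large $n$ the lower bound is at least $ct_j^2x^{1-2s}\mathcal R(n)$. Since $x$ can be arbitrarily small, no estimator has error $O_p(\mathcal R(n))$ uniformly over $\mathcal B$.

(b) This is a generic-rank argument of the kind used by Whiteley (1988). Let $\Omega$ be the Gram matrix of vectors $z_1,\dots,z_p$. Let $B$ be a $p\times r$ matrix of rank $r$, with column space $T$ and rows $B_j$. Each of $P_T$ and $BB^T$ is dominated by a multiple of the other. So $P_T\circ\Omega$ is nonsingular exactly when $BB^T\circ\Omega$ is, and the latter is the Gram matrix of the tensors $B_j\otimes z_j$.

The tensors with $j\in A$ lie in a space of dimension $r\cdot\mathrm{rank}\,\Omega[A]$. Their independence for all $A$ therefore forces $r\ge r^*$.

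For the converse we use the theorem of Horn (1955) and Edmonds (1965): a finite family of vectors can be partitioned into $r$ linearly independent sets, some possibly empty, if and only if every subfamily has size at most $r$ times its rank. If $r\ge r^*$, take such a partition of the $z_j$. Let $B_j$ be the $l$th coordinate vector of $\mathbb R^r$ when $z_j$ is in the $l$th set. The tensors are then independent. So $\det(BB^T\circ\Omega)$ is a nonzero polynomial in the entries of $B$, and it is almost surely nonzero for a standard Gaussian $B$. The column space of such a $B$ is uniformly distributed over the subspaces of dimension $r$. $\square$

## References

Anderson, T.W., Rubin, H., 1949. Estimation of the parameters of a single equation in a complete system of stochastic equations. Ann. Math. Statist. 20, 46–63.

Balasubramanian, K., Müller, H.-G., Sriperumbudur, B.K., 2022. Functional linear and single-index models: A unified approach via Gaussian Stein identity. arXiv:2206.03975.

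Chen, C.-H., Li, K.-C., 1998. Can SIR be as popular as multiple linear regression? Statist. Sinica 8, 289–316.

Chen, R., Tian, S., Huang, D., Lin, Q., Liu, J.S., 2023. On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. North-Holland, pp. 317–366.

Edmonds, J., 1965. Minimum partition of a matroid into independent subsets. J. Res. Nat. Bur. Standards 69B, 67–72.

Ferré, L., Yao, A.F., 2003. Functional sliced inverse regression analysis. Statistics 37, 475–488.

Guo, Z., Li, L., Lu, W., Li, B., 2015. Groupwise dimension reduction via envelope method. J. Amer. Statist. Assoc. 110, 1515–1527.

Hall, P., Horowitz, J.L., 2007. Methodology and convergence rates for functional linear regression. Ann. Statist. 35, 70–91.

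Horn, A., 1955. A characterization of unions of linearly independent sets. J. London Math. Soc. 30, 494–496.

Li, G., Liu, X., Chen, K., 2019. Integrative multi-view regression: Bridging group-sparse and low-rank models. Biometrics 75, 593–602.

Li, K.-C., 1991. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. 86, 316–327.

Li, L., Li, B., Zhu, L.-X., 2010. Groupwise dimension reduction. J. Amer. Statist. Assoc. 105, 1188–1201.

Lian, H., 2015. Functional sufficient dimension reduction: Convergence rates and multiple functional case. J. Statist. Plann. Inference 167, 58–68.

Naik, P.A., Tsai, C.-L., 2005. Constrained inverse regression for incorporating prior information. J. Amer. Statist. Assoc. 100, 204–211.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: Lecture Notes in Math. 1206. Springer, pp. 167–241.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

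Velu, R.P., 1991. Reduced rank models with two sets of regressors. Appl. Statist. 40, 159–170.

Whiteley, W., 1988. The union of matroids and the rigidity of frameworks. SIAM J. Discrete Math. 1, 237–255.

Wu, J., Luo, S., Zhang, J.-T., 2026. High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: Consistent model selection and minimax prediction. arXiv:2612.26656.

Zhu, Y., Zeng, P., 2006. Fourier methods for estimating the central subspace and the central mean subspace in regression. J. Amer. Statist. Assoc. 101, 1638–1651.
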